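# When is threshold control optimal for every arrival model? State-dependent queues with model uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract** We study discounted control of the arrival and departure intensities of a single-stage queue when an adversary may distort both intensities at a penalty. Jain, Lim and Shanthikumar proved that a threshold policy is optimal for constant capacity limits, a linear holding cost and relative entropy penalties. We allow state-dependent capacities, general state-dependent penalties and any nonnegative holding cost of polynomial growth. From the costs and the service data we compute two sequences. We prove that a threshold admission policy is optimal for every bounded arrival capacity and every arrival penalty if and only if the pointwise maximum of these sequences is unimodal. For entropy penalties, we also determine exactly which changes of the two ambiguity parameters never lower the threshold, over the class of queues with nondecreasing holding cost, nonnegative entry cost, nonincreasing arrival capacity, a unimodal maximum and a finite threshold. This proves two monotonicity properties that had been observed numerically. An example shows that monotone admission control can fail with two stages.

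**Keywords** Threshold control · Model uncertainty · Intensity control · State-dependent capacity · Relative entropy

**Mathematics Subject Classification** 60K25 · 90C40 · 93E20

## 1 Introduction

We study a single-stage queue whose operator sets the arrival and departure intensities, within capacity limits that depend on the number of jobs present. She pays for each job that enters, is paid for each job that leaves, and bears a holding cost in between. She does not fully trust her model. She therefore maximizes discounted profit against an adversary, called nature, who can alter the intensities at a penalty.

Jain, Lim and Shanthikumar [8] introduced this problem with constant capacities, a linear holding cost and penalties based on the discounted relative entropy of [7]. They proved that a threshold policy is optimal by showing that value iteration preserves concavity. They also showed that the threshold is nonincreasing in the confidence placed in the arrival model. Their computations suggested that it increases with the confidence in the service model, and with a confidence parameter common to both. State-dependent capacities and multistage networks were left open.

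Without model uncertainty, sufficient conditions for threshold optimality under state-dependent rates were given by Chen and Yao [3] and Niño-Mora [11, 12]. Hajek [6] proved threshold optimality in a single-station problem whose value function is not convex. Bekker and Borst [1] treated throughput maximization when the service rate first rises and then falls with the workload. With model uncertainty, Cohen [4] and Cohen and Saha [5] obtained asymptotically optimal policies in heavy traffic, and Wang and Pang [13] proved threshold optimality in a robust batching problem.

Our main result, Theorem 1, is a condition that is both necessary and sufficient. Let $r(x)$ be the value of keeping the queue at level $x$ forever, and let $w(x)$ be the value of starting with $x$ jobs and admitting no more, both net of the entry cost of the $x$ jobs. Both are explicit, and neither involves the arrival process. A threshold policy is optimal for all bounded arrival capacities and all arrival penalties exactly when $\max\{r,w\}$ is unimodal. This contains the threshold theorem of [8]. To our knowledge the characterization is new even without model uncertainty.

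The value function need not be concave in this setting, so the induction of [8] does not apply. We show instead that the value, net of entry costs, oscillates no more than $\max\{r,w\}$. The idea of counting oscillations is familiar from the variation-diminishing property of birth and death processes [9] and from the lap number for parabolic equations [10].

Section 2 sets up the model and Sect. 3 proves the characterization. In Sect. 4 we find how the threshold responds to the ambiguity parameters, and prove both numerical observations of [8]. Section 5 gives the two-stage example.

## 2 Model formulation

### 2.1 Nominal model

The number of jobs at time $t$ is $X_t=x+A_t-D_t$, where $A$ and $D$ are counting processes without common jumps. A *policy* is a pair $u=(\lambda_t,\mu_t)$ of processes, predictable for the history of $(A,D)$, such that
$$0\le\lambda_t\le y_{X_{t-}},\qquad 0\le\mu_t\le z_{X_{t-}} .$$
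In the nominal model these are the intensities of $A$ and $D$. We assume the following throughout the single-stage analysis.

- The arrival capacities satisfy $0\le y_x\le\bar y$ for some $\bar y\in(0,\infty)$.
- The service capacities satisfy $0\le z_x<\infty$ and $z_0=0$. They may be unbounded.
- A departure earns $p\ge0$ and an arrival costs $c\in\mathbb R$. We write $m=p-c$.
- The holding cost rate $h(x)\ge 0$ grows at most polynomially, and the discount rate is $\delta>0$.

No monotonicity or convexity is assumed. For a sequence $\sigma$ we write $\Delta\sigma(x)=\sigma(x+1)-\sigma(x)$.

### 2.2 Robust model

A *penalty* is a lower semicontinuous function $\varphi:[0,\infty)\to[0,\infty]$ with $\varphi(1)=0$ and $\varphi(0)>0$. Each state $x$ has an arrival penalty $\varphi_x$ and a service penalty $\psi_x$.

A *response* of nature to $u$ consists of nonnegative predictable processes $\kappa_t,\eta_t$ and a law $Q$. Under $Q$, the processes $A$ and $D$ are nonexplosive with intensities $\kappa_t\lambda_t$ and $\eta_t\mu_t$, and
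$$\mathbb E_Q\int_0^\infty e^{-\delta t}\big(dA_t+h(X_t)\,dt\big)<\infty. \tag{1}$$
The payoff is $J(x,u,Q)=\mathbb E_Q\int_0^\infty e^{-\delta t}L_t\,dt$, where
$$L_t=p\eta_t\mu_t-c\kappa_t\lambda_t-h(X_t)+\lambda_t\varphi_{X_{t-}}(\kappa_t)+\mu_t\psi_{X_{t-}}(\eta_t)$$
and $0\cdot\infty=0$. Since $D_t\le x+A_t$, condition (1) makes $J$ well defined in $(-\infty,\infty]$. Any predictable $\kappa,\eta$ with values in $[0,1]$ define a response, because $A$ can then be realized by thinning a Poisson process of rate $\bar y$.

The robust problem is
$$\sup_u\ \inf_Q\ J(x,u,Q). \tag{2}$$
A policy is *optimal* if it attains the supremum for every initial state $x$. A *threshold policy* admits at rate $\lambda(x)=y_x\mathbf 1\{x<b\}$ for some $b\in\{0,1,\dots,\infty\}$, and serves at a rate $\mu(x)\in\{0,z_x\}$.

### 2.3 Relative entropy and other penalties

The penalties enter the analysis only through
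$$f_x(s)=\min_{0\le\kappa\le1}\{\kappa s^++\varphi_x(\kappa)\},\qquad g_x(s)=\min_{0\le\eta\le1}\{\eta s^++\psi_x(\eta)\}. \tag{3}$$
The function $f_x$ is nondecreasing and 1-Lipschitz. It vanishes for $s\le0$ and satisfies $0<f_x(s)\le s$ for $s>0$. Consequently
$$f_x(s)\le\kappa s+\varphi_x(\kappa)\qquad\text{for all } s\ge0,\ \kappa\ge0. \tag{4}$$
The same statements hold for $g_x$ and $\psi_x$.

The relative entropy penalty with confidence parameter $\alpha>0$ is $\alpha(\kappa\ln\kappa-\kappa+1)$. For it, (3) gives
$$G_\alpha(s)=\alpha\big(1-e^{-s^+/\alpha}\big).$$
The model of [8, Eq. (17)] has constant capacities, linear $h$, $f_x=G_{\theta_A}$ and $g_x=G_{\theta_D}$; there the holding cost is absorbed into the prices. In that model (1) holds whenever the discounted entropy is finite, since $\kappa\le(\kappa\ln\kappa-\kappa+1)+e-1$.

Other examples are $\alpha(\kappa-1)^2$, and the penalty that is zero on a closed interval in $(0,\infty)$ containing $1$ and infinite elsewhere. The interval $\{1\}$ gives $s^+$ in (3), which is the nominal model.

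## 3 Characterization of optimal policy

The Hamilton–Jacobi–Bellman equation for (2) is
$$\delta V(x)+h(x)=y_xf_x\big(\Delta V(x)-c\big)+z_xg_x\big(p-\Delta V(x-1)\big),\qquad x\ge0. \tag{5}$$
Terms multiplied by $z_0$ are always read as zero. We first construct a solution, which Theorem 3 will identify with the value of (2).

**Lemma 1** *Equation (5) has a solution $V$ with*
$$-h(x)/\delta\le V(x)\le px+\bar y m^+/\delta. \tag{6}$$
*This solution does not decrease when the functions $y_xf_x$ are increased pointwise.*

*Proof* For a sequence $v$, let $Tv(x)$ be the unique root $t$ of
$$\delta t+h(x)=y_xf_x\big(v(x+1)-t-c\big)+z_xg_x\big(p+v(x-1)-t\big).$$
The root is nondecreasing in $v$ and in $y_xf_x$, and it is at least $-h(x)/\delta$.

Let $\bar v$ be the upper bound in (6). For $v=\bar v$ and $t=\bar v(x)$, the right side equals $y_xf_x(m)\le\bar ym^+\le\delta t+h(x)$. Hence $T\bar v\le\bar v$. The iterates $T^n(-h/\delta)$ therefore increase to a limit $V$ satisfying (6). By continuity $V$ solves (5), and it inherits the monotonicity in $y_xf_x$. □

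Admission is governed by the sign of $\Delta U$, where $U(x)=V(x)-cx$. Define
$$r(x)=\frac{z_xg_x(m)-h(x)}{\delta}-cx,\qquad S_x(s)=z_x\big[g_x(m+s)-g_x(m)\big].$$
The function $S_x$ is nondecreasing and $z_x$-Lipschitz, with $S_x(0)=0$. Equation (5) becomes
$$\delta\big(U(x)-r(x)\big)=y_xf_x\big(\Delta U(x)\big)+S_x\big(-\Delta U(x-1)\big). \tag{7}$$

For $x\ge1$, let $\Phi_x(a)$ be the unique root $t$ of $\delta(t-r(x))=S_x(a-t)$. By (7), $U(x)=\Phi_x(U(x-1))$ whenever $y_x=0$. Evaluating the defining equation at $t=a$ and at $t=r(x)$ gives
$$\begin{cases}a<\Phi_x(a)\le r(x)&\text{if } a<r(x),\\ \Phi_x(a)=a&\text{if } a=r(x),\\ r(x)\le\Phi_x(a)<a&\text{if } a>r(x).\end{cases} \tag{8}$$
Now set
$$w(0)=r(0),\qquad w(x)=\Phi_x\big(w(x-1)\big),\qquad \ell(x)=\max\{r(x),w(x)\}.$$

The number $r(x)$ is the net value of $x$ jobs if every departing job is replaced at once. The sequence $w$ equals $U$ when $y\equiv0$, so Lemma 1 gives $U\ge w$ in general. None of $r$, $w$ and $\ell$ depends on $(y_x)$ or $(\varphi_x)$. From (8),
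$$\ell(x+1)\le\max\{w(x),r(x+1)\}. \tag{9}$$

A sequence is *unimodal* if, for some $b\in\{0,1,\dots,\infty\}$, it is nondecreasing up to $b$ and nonincreasing from $b$ on.

**Theorem 1** *Fix $\delta,p,c,h$, the service capacities and the service penalties. The following are equivalent.*

(a) *The sequence $\ell=\max\{r,w\}$ is unimodal.*

(b) *For all bounded arrival capacities and all arrival penalties, a threshold policy is optimal.*

(c) *For at least one choice of arrival penalties, a threshold policy is optimal whenever $(y_x)$ is positive, nonincreasing and takes at most two values.*

We prepare for the proof by studying the shape of $U$.

**Lemma 2**

(a) *If $\Delta U(x)\le0$, and either $x=0$ or $\Delta U(x-1)\ge0$, then $U(x)\le r(x)$.*

(b) *If $x\ge1$ and $\Delta U(x-1)\le0$, then $U(x)\ge\ell(x)$.*

(c) *If $x\ge1$ and $\Delta U(x-1)\ge0$, then $U(x)\le\sup_{i\ge x}r(i)$.*

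*Proof* In case (a), the right side of (7) is nonpositive. In case (b) it is nonnegative, so $U(x)\ge r(x)$; we also know that $U(x)\ge w(x)$.

For (c), suppose that $U(x)>R:=\sup_{i\ge x}r(i)$. Consider any $j\ge x$ with $U(j)>R$ and $\Delta U(j-1)\ge0$. By (7),
$$0<\delta\big(U(j)-R\big)\le\bar y\,(\Delta U(j))^+ .$$
Thus $\Delta U(j)>0$ and $U(j+1)-R\ge(1+\delta/\bar y)(U(j)-R)$. Induction from $j=x$ shows that $U$ grows geometrically, which contradicts (6). □

Define the number of *valleys* $\nu(\sigma)$ of a sequence $\sigma$ as the supremum of all $n$ for which there are indices $x_0<x_1<\dots<x_{2n}$ with
$$\sigma(x_{2i-1})<\min\{\sigma(x_{2i-2}),\sigma(x_{2i})\},\qquad i=1,\dots,n. \tag{10}$$
A sequence is unimodal exactly when it has no valleys.

**Theorem 2** *For all bounded arrival capacities and all arrival penalties, $\nu(U)\le\nu(\ell)$.*

*Proof* Suppose that (10) holds for $U$ with $n\ge1$. We move the indices in three steps.

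First, for $0\le i<n$, replace $x_{2i}$ by a maximizer of $U$ strictly between $x_{2i-1}$ and $x_{2i+1}$, where $x_{-1}=-1$. The inequalities (10) persist, and each new point is a local maximum of $U$. Lemma 2(a) gives $\ell(x_{2i})\ge U(x_{2i})$ for $i<n$.

Second, for $1\le i\le n$, replace $x_{2i-1}$ by a minimizer of $U$ strictly between $x_{2i-2}$ and $x_{2i}$. Again (10) persists, and each new point is a local minimum. Lemma 2(b) gives $\ell(x_{2i-1})\le U(x_{2i-1})$.

Third, let $j$ be the first index after $x_{2n-1}$ with $U(j)>U(x_{2n-1})$. Then $\Delta U(j-1)>0$. By Lemma 2(c), some $k\ge j$ has $r(k)>U(x_{2n-1})$. Replace $x_{2n}$ by $k$.

The resulting indices satisfy (10) for $\ell$. □

We next connect (5) with the game, in which both players may use the whole history. The method is the usual martingale verification, as in [2] and [8, Theorem 3].

**Theorem 3** *The function $V$ is the value of (2), and it is the only solution of (5) bounded above by an affine function. Every stationary policy satisfying*
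$$\lambda(x)=\begin{cases}y_x,&\Delta U(x)>0,\\0,&\Delta U(x)<0,\end{cases}\qquad \mu(x)=\begin{cases}z_x,&\Delta U(x-1)<m,\\0,&\Delta U(x-1)>m\end{cases} \tag{11}$$
*is optimal, whatever it does at ties. Every optimal stationary policy satisfies the rule for $\lambda$. If a uniformly bounded sequence of arrival capacities converges pointwise, the values converge pointwise to the value for the limit.*

*Proof* Let $V$ be any solution of (5) bounded above by an affine function. Equation (5) gives $V\ge-h/\delta$, so $|V|$ grows at most polynomially.

Fix a policy and a response with $J<\infty$. Put $s_t=\Delta V(X_{t-})-c$ and $s'_t=p-\Delta V(X_{t-}-1)$. Suppressing the subscript $X_{t-}$, define
$$\Gamma_t=\Big(\lambda_t\big[\kappa_ts_t+\varphi(\kappa_t)\big]-yf(s_t)\Big)+\Big(\mu_t\big[\eta_ts'_t+\psi(\eta_t)\big]-zg(s'_t)\Big).$$
Let $\tau_n$ be the smaller of $n$ and the time of the $n$th arrival. Then $\tau_n\to\infty$ almost surely. Up to time $\tau_n$, both the state and the number of jumps are bounded. Compensating the jumps of $e^{-\delta t}V(X_t)$ and using (5), we obtain
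$$\mathbb E_Q\int_0^{\tau_n}e^{-\delta t}L_t\,dt+\mathbb E_Q\big[e^{-\delta\tau_n}V(X_{\tau_n})\big]=V(x)+\mathbb E_Q\int_0^{\tau_n}e^{-\delta t}\Gamma_t\,dt. \tag{12}$$
The first term tends to $J$, by monotone convergence for the penalties and by (1) for the other terms.

Suppose that the policy satisfies (11). Then (4) gives $\Gamma_t\ge0$ for every response. Moreover $V(X_t)\le C(1+A_t)$ for some constant $C>0$, and by (1)
$$\mathbb E_Q\big[e^{-\delta\tau_n}A_{\tau_n}\big]\le\delta\,\mathbb E_Q\int_{\tau_n}^\infty e^{-\delta t}A_t\,dt\longrightarrow0 .$$
Hence (12) gives $J\ge V(x)$.

Now let the policy be arbitrary. Let nature choose $\kappa_t$ as a minimizer in (3) when $s_t>0$, and $\kappa_t=1$ otherwise, and let it choose $\eta_t$ in the same way. The arrival part of $\Gamma_t$ equals $(\lambda_t-y)f(s_t)$ if $s_t>0$, and $\lambda_ts_t$ otherwise. The service part is analogous, so $\Gamma_t\le0$.

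Under this response $A$ is dominated by a Poisson process $N$. For each $k$, the process $e^{-\delta t}(1+N_t)^k$ tends to zero almost surely and has an integrable supremum. The second term in (12) therefore tends to zero. Identity (12) holds here without assuming $J<\infty$, since $L_t$ is bounded up to $\tau_n$. We conclude that $J\le V(x)$.

This proves that $V$ is the value, hence unique, and that (11) is optimal. If a stationary policy violates the rule for $\lambda$ at $x$, start from $x$ and use the last response. Then $\Gamma_t$ is at most a negative constant until the first jump, so $J<V(x)$.

For the final claim, (6) makes the sequence of values relatively compact under pointwise convergence. Every limit point solves the limiting equation (5) and obeys (6). Uniqueness completes the proof. □

*Proof of Theorem 1* If $\ell$ is unimodal, then so is $U$ by Theorem 2, and (11) is satisfied by a threshold policy. Thus (a) implies (b). Clearly (b) implies (c).

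Suppose that $\ell$ is not unimodal, and fix arbitrary arrival penalties. There are $k<j$ with
$$\ell(k)>\ell(k+1)=\dots=\ell(j)<\ell(j+1).$$
By (9), $r(j+1)>\ell(j)$. We claim that for some $Y\ge0$ the capacities $y_x=Y\mathbf 1\{x<k\}$ give
$$\Delta U(k)<0<\Delta U(j). \tag{13}$$

*Case 1: $w(k)>r(k+1)$.* Take $Y=0$, so that $U=w$. Since also $w(j)\le\ell(j)<r(j+1)$, (13) follows from (8).

*Case 2: $w(k)\le r(k+1)$.* Then $w(k)\le\ell(k+1)<\ell(k)$. Hence $\ell(k)=r(k)>w(k)$, and in particular $k\ge1$. Choose $a$ with
$$\ell(j)<a<\min\{r(k),r(j+1)\}.$$
By Theorem 3, $U(k)$ is continuous in $Y$. At $Y=0$ it equals $w(k)<a$.

We show that $U(k)>a$ for large $Y$. If $U(k)\le a$, then (7) at $k$ gives
$$0<\delta\big(r(k)-a\big)\le-S_k\big(-\Delta U(k-1)\big)\le z_k\,(\Delta U(k-1))^+ .$$
So $z_k>0$ and $\Delta U(k-1)\ge\varepsilon:=\delta(r(k)-a)/z_k>0$. In particular $U(k-1)<a$, and (5) at $k-1$ gives
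$$Yf_{k-1}(\varepsilon)\le\delta\big(a+c(k-1)\big)+h(k-1).$$
Since $f_{k-1}(\varepsilon)>0$, this is impossible for large $Y$.

We may therefore choose $Y$ with $U(k)=a$. For $x>k$ we have $U(x)=\Phi_x(U(x-1))$, and $r(x)\le\ell(j)<a$ for $k<x\le j$. By (8), $U(x)<a$ for $k<x\le j$. This gives $\Delta U(k)<0$. It also gives $U(j)<r(j+1)$, and so $\Delta U(j)>0$ by (8). The claim is proved.

Finally, add a small positive constant to every $y_x$. By continuity, (13) persists. The capacities are now positive and nonincreasing, and they take at most two values. By Theorem 3, every optimal stationary policy rejects at $k$ and admits at $j>k$. Hence (c) fails. □

When $\ell$ is not unimodal, Theorems 2 and 3 still describe an optimal policy. Ignoring zeros, $\Delta U$ changes sign from negative to positive at most $\nu(\ell)$ times. So it is optimal to admit on an initial interval, possibly empty, and on at most $\nu(\ell)$ further intervals.

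**Corollary 1** *If $r$ is unimodal, a threshold policy is optimal for all bounded arrival capacities and all arrival penalties. This holds in particular if $z_x$ is concave in $x$, $h$ is convex, and the service penalty does not depend on the state.*

*Proof* On the initial range where $r$ is nondecreasing, (8) gives $w\le r$, so $\ell=r$. Where $r$ is nonincreasing, (9) shows that $\ell$ is nonincreasing. Under the last set of assumptions $r$ is concave. □

The server should work at full speed under a mild further condition.

**Proposition 1** *If $q(x)=\big(y_xf_x(m)-h(x)\big)/\delta-px$ is nonincreasing, then $\Delta U\le m$. Hence one may take $\mu(x)=z_x$ for all $x$ in (11).*

*Proof* With $W(x)=V(x)-px$, equation (5) reads
$$\delta\big(W(x)-q(x)\big)=y_x\big[f_x(m+\Delta W(x))-f_x(m)\big]+z_xg_x\big(-\Delta W(x-1)\big).$$
Suppose that $\Delta W(k)>0$. Then $W(k+1)>W(k)\ge q(k)$. For any $j>k$ with $W(j)>q(k)$ and $\Delta W(j-1)\ge0$, the equation gives
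$$\delta\big(W(j)-q(k)\big)\le\bar y\,(\Delta W(j))^+ .$$
As in Lemma 2(c), this forces geometric growth and contradicts (6). Thus $\Delta U-m=\Delta W\le0$. □

Corollary 1 and Proposition 1 recover the optimal policy of [8]. Corollary 1 also covers multiserver and infinite-server queues with convex holding costs, with no condition on the shape of $(y_x)$. The next example goes beyond both.

*Example* Take $\delta=c=1$, $p=3$ and $h=0$.

(i) Let service be unambiguous, with $z_1=z_2=1$ and $z_x=\zeta\ge1$ for $x\ge3$. Then
$$r=(0,\,1,\,0,\,2\zeta-3,\,2\zeta-4,\dots),\qquad w(1)=\tfrac12,\qquad w(2)=\tfrac14 .$$
The capacity is concave only for $\zeta=1$, and $r$ is unimodal only for $\zeta\le3/2$. The exact condition of Theorem 1 is $\zeta\le13/8$. At $\zeta=13/8$ and $y\equiv0$, the first increments of $V$ are $\frac32,\frac34,1$. So $V$ is not concave for small arrival capacities, although a threshold policy is optimal.

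(ii) Let $z=(0,2,3,6,6,\dots)$. With unambiguous service, $r=(0,3,4,9,8,\dots)$ is unimodal. A threshold policy is then optimal however uncertain the arrivals are. Now use an entropy service penalty with $G_{\theta_D}(2)=3/4$. Then $r=(0,\frac12,\frac14,\frac32,\dots)$ and $\ell(1)>\ell(2)<\ell(3)$. For some arrival capacities, therefore, uncertainty about service destroys threshold optimality.

## 4 Effect of ambiguity parameters on threshold control

For a sequence $\sigma$, let $\beta(\sigma)=\min\{x:\Delta\sigma(x)<0\}$, with $\min\emptyset=\infty$. When $\ell$ is unimodal, $b=\beta(U)$ is the optimal threshold that admits at ties. (The threshold in [8] is $b-1$.)

**Proposition 2** *If $\ell$ is unimodal, then*
$$b=\min\{x\ge\beta(r):U(x)>r(x+1)\}. \tag{14}$$
*Consequently $b$ does not increase when the arrival capacities or the arrival penalties are increased, and $\beta(r)\le b\le\beta(w)$. If $r(x)\to-\infty$, then $b<\infty$.*

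*Proof* If $b<\infty$, Lemma 2(a) and (b) give
$$r(b)\ge U(b)>U(b+1)\ge r(b+1). \tag{15}$$
So $b$ belongs to the set in (14).

For the converse, note from (8) that $\ell(x+1)<a$ whenever $a\ge w(x)$ and $a>r(x+1)$. Suppose that $i=\beta(r)$ is finite, since otherwise the set is empty. We have $w(i)\le r(i)$, so the observation with $a=r(i)$ gives $\ell(i+1)<\ell(i)$. By unimodality, $\ell$ is nonincreasing from $i$ on.

Now let $x\ge i$ and $U(x)>r(x+1)$. The observation with $a=U(x)$ gives
$$U(x)>\ell(x+1)\ge\sup_{j>x}r(j).$$
Lemma 2(c) at $x+1$ then forces $\Delta U(x)<0$, so $x\ge b$. This proves (14).

The monotonicity of $b$ follows from (14) and Lemma 1, and comparison with $y\equiv0$ gives $b\le\beta(w)$. If $b=\infty$, Lemma 2(c) gives $U(0)\le\sup_{j\ge x}r(j)$ for all $x\ge1$, so $r$ does not tend to $-\infty$. □

This extends [8, Proposition 3]. Service ambiguity is harder, because it moves both $U$ and $r$ in (14).

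For the rest of this section, fix $p>c\ge0$ and use entropy penalties with parameters $\theta=(\theta_A,\theta_D)\in(0,\infty)^2$. Write $b(\theta)$ for the threshold, and define
$$\rho(\theta)=\frac{G_{\theta_A}(m)}{G_{\theta_D}(m)}=\frac{\theta_A\,(1-e^{-m/\theta_A})}{\theta_D\,(1-e^{-m/\theta_D})}.$$
Call a queue $(\delta,h,y,z)$ *regular* if $h$ is nondecreasing, $y$ is nonincreasing and, at the parameter values being compared, $\ell$ is unimodal and $b$ is finite. Queues with constant capacities and a positive linear holding cost, as in [8], are regular for all $\theta$.

**Theorem 4** *The inequality $b(\tilde\theta)\ge b(\theta)$ holds for every regular queue if and only if*
$$\tilde\theta_D\ge\theta_D\qquad\text{and}\qquad\rho(\tilde\theta)\le\rho(\theta). \tag{16}$$
*If (16) fails, then $b(\tilde\theta)<b(\theta)$ for some queue with constant capacities and a positive linear holding cost.*

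*Proof* A tilde marks quantities belonging to $\tilde\theta$. Put $H(x)=h(x)+\delta cx$, which is nondecreasing. Equation (5) reads
$$\delta U(x)+H(x)=y_xf\big(\Delta U(x)\big)+z_xg\big(m-\Delta U(x-1)\big). \tag{17}$$
By Proposition 1, $\Delta U\le m$ and $\Delta\tilde U\le m$. We also use the following fact:
$$\text{if }\tilde\alpha>\alpha,\text{ then } G_{\tilde\alpha}(s)/G_\alpha(s)\text{ exceeds 1 and is strictly increasing in } s>0. \tag{18}$$
It holds because both functions vanish at $0$ and the ratio of their derivatives is $e^{s(1/\alpha-1/\tilde\alpha)}$.

*Sufficiency.* Assume (16), and let $\gamma=\tilde g(m)/g(m)\ge1$. By (18), $\tilde g\le\gamma g$ on $[0,m]$. Also $\tilde f\le\gamma f$ on $[0,m]$. This is immediate if $\tilde\theta_A\le\theta_A$. Otherwise (18) and (16) give $\tilde f(s)/f(s)\le\tilde f(m)/f(m)\le\gamma$ for $0<s\le m$.

Suppose that $\tilde b<b$. Let $M$ be the maximum of $\tilde U-U$ on $\{0,\dots,b\}$, attained at $i$. We have $\tilde U(\tilde b)>\tilde U(b)$ and $U(\tilde b)\le U(b)$. Lemma 2 gives $\tilde U(b)\ge\tilde r(b)$ and $U(b)\le r(b)$. Therefore
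$$\delta M>\delta\big(\tilde U(b)-U(b)\big)\ge\delta\big(\tilde r(b)-r(b)\big)=(\gamma-1)z_bg(m). \tag{19}$$
In particular $i<b$.

By maximality, $\Delta\tilde U(i)\le\Delta U(i)$, and $\Delta\tilde U(i-1)\ge\Delta U(i-1)$ if $i\ge1$. These increments of $U$ lie in $[0,m]$. So (17) for the two models gives
$$\delta\tilde U(i)+H(i)\le y_i\tilde f\big(\Delta U(i)\big)+z_i\tilde g\big(m-\Delta U(i-1)\big)\le\gamma\big(\delta U(i)+H(i)\big).$$
Since $U(i)\le U(b)\le r(b)$ and $H(i)\le H(b)$, it follows that
$$\delta M\le(\gamma-1)\big(\delta r(b)+H(b)\big)=(\gamma-1)z_bg(m).$$
This contradicts (19).

*Necessity.* Take $y_x=y>0$, $z_x=z>0$ for $x\ge1$, and $h(x)=\delta x$. Then $H(x)=ax$ with $a=\delta(1+c)$. Also $r(0)=0$, and $\delta r(x)=zg(m)-ax$ for $x\ge1$.

If $\tilde\theta_D<\theta_D$, choose $z$ with $z\tilde g(m)<a<zg(m)$. Proposition 2 and (8) give $b\ge\beta(r)=1$ and $\tilde b\le\beta(\tilde w)=0$.

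If $\rho(\tilde\theta)>\rho(\theta)$, take $y=1$ and $z=\rho(\tilde\theta)$. Then
$$\varepsilon:=zg(m)-yf(m)>0,\qquad B:=z\tilde g(m)=y\tilde f(m),$$
and neither number depends on $\delta$. We show that $\tilde b<b$ for small $\delta$.

From (17), $\delta U(0)\le yf(m)$. Together with (15) and $\Delta U\le m$, this gives
$$zg(m)-a(b+1)<\delta U(b)\le yf(m)+\delta bm .$$
Hence
$$b+1>\frac{\varepsilon}{\delta(1+p)}. \tag{20}$$

Next put $d_{-1}=m$, and $d_i=\Delta\tilde U(i)\in[0,m]$ for $0\le i<\tilde b$. The functions $\tilde f$ and $\tilde g$ are concave on $[0,m]$, and $\tilde U(i)\le\tilde r(\tilde b)$. So for $0\le i<\tilde b$,
$$B\frac{d_i}{m}+B\Big(1-\frac{d_{i-1}}m\Big)\le y\tilde f(d_i)+z\tilde g(m-d_{i-1})=\delta\tilde U(i)+ai\le B-a(\tilde b-i).$$
Summing over $i$ gives $a\tilde b(\tilde b+1)/2\le B$, and so $\tilde b\le\sqrt{2B/\delta}$. Comparison with (20) shows that $\tilde b<b$ for small $\delta$. □

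**Corollary 2** *For regular queues:*

(a) *$b(\theta_A,\theta_D)$ is nondecreasing in $\theta_D$ and nonincreasing in $\theta_A$.*

(b) *If $\theta_A\ge\theta_D$, then $b(t\theta_A,t\theta_D)$ is nondecreasing in $t>0$. In particular, $b(t,t)$ is nondecreasing.*

(c) *If $\theta_A<\theta_D$ and $t>1$, then $b(t\theta_A,t\theta_D)<b(\theta_A,\theta_D)$ for some queue with constant capacities and a linear holding cost.*

*Proof* Part (a) holds because $G_\alpha(m)$ increases in $\alpha$. For (b) and (c), note that
$$\rho(t\theta)=G_{\theta_A}(m/t)\big/G_{\theta_D}(m/t).$$
By (18), this is nonincreasing in $t$ if $\theta_A\ge\theta_D$, and strictly increasing if $\theta_A<\theta_D$. Apply Theorem 4. □

Monotonicity in $\theta_D$ and monotonicity along the diagonal are the two properties reported numerically in [8, Figs. 2 and 3]. Part (c) shows that the diagonal is the exact boundary of the region in which scaling up both confidence parameters never lowers the threshold.

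## 5 Two stages in tandem

For nominal tandem queues with convex holding costs, Weber and Stidham [14] showed that a departure downstream never lowers the optimal input rate. We show that this property can fail under model uncertainty, even with constant capacities.

Jobs enter station 1 at rate at most $y$, move to station 2, and then leave. The service capacities are $z\ge1$ and $1$, and completions at the two stations earn $p_1=z+\ln z$ and $p_2=4$. The entry cost is $c=1/7$, the discount rate is $1$, and there is no holding cost. Station 1 has an entropy penalty with parameter $1$. The other two streams are unambiguous.

**Proposition 3** *For all sufficiently large $z$, and then all sufficiently small $y>0$, every optimal stationary policy rejects in state $(1,0)$ and admits in state $(1,1)$.*

*Proof* The optimality equation is
$$\begin{aligned}V(i,n)={}&y\,\big(V(i+1,n)-V(i,n)-c\big)^+\\&+\mathbf 1\{i\ge1\}\,z\,G_1\big(p_1+V(i-1,n+1)-V(i,n)\big)\\&+\mathbf 1\{n\ge1\}\,\big(p_2+V(i,n-1)-V(i,n)\big)^+ .\end{aligned}$$
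The proofs of Lemma 1 and Theorem 3 apply with three terms in $T$ and $\Gamma$, and with (6) replaced by
$$0\le V(i,n)\le(p_1+p_2)(i+y)+p_2n .$$
Thus admission is governed by the sign of $V(i+1,n)-V(i,n)-c$, and $V$ is continuous in $y$.

At $y=0$ the equation determines $V$ recursively. First, $V(0,n)=4(1-2^{-n})$. Substitution then gives $V(1,n)=z+V(0,n)-d_n$ for $n=0,1,2$, where the numbers $d_n\in(0,1)$ solve
$$d_0=e^{-2-d_0},\qquad 2d_1=d_0+e^{-1-d_1},\qquad 2d_2=d_1+e^{-1/2-d_2}.$$
They do not depend on $z$. Likewise $V(2,n)=z+V(0,n)-\varepsilon_n$ for $n=0,1$, where the numbers $\varepsilon_n\in(0,1)$ solve
$$\varepsilon_0=e^{-V(1,1)-\varepsilon_0},\qquad 2\varepsilon_1=\varepsilon_0+e^{2-V(1,2)-\varepsilon_1}.$$
Both tend to zero as $z\to\infty$. Hence $V(2,n)-V(1,n)\to d_n$ for $n=0,1$.

Now $d_0<e^{-2}<1/7$. Also $d_1>1/7$, because $2/7<e^{-8/7}$. So for large $z$,
$$V(2,0)-V(1,0)<c<V(2,1)-V(1,1).$$
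These strict inequalities persist for small $y>0$. □

## 6 Conclusion

For a single-stage queue with state-dependent capacities and penalties, threshold control is optimal for every bounded arrival capacity and every arrival penalty exactly when $\max\{r,w\}$ is unimodal. For regular queues with entropy penalties, condition (16) describes exactly which changes in confidence never lower the threshold.

When $\max\{r,w\}$ is not unimodal, a threshold policy may still be optimal for particular arrival capacities, and it would be useful to describe these directly. For networks, Proposition 3 shows that a robust version of the nominal monotonicity theory needs additional assumptions. We do not know which assumptions suffice.
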